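# Optimal Logarithmic Regret on Every Interval with Few Experts for Non-smooth Online Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Godwin proved that a quasi-Newton algorithm has regret $O((nL^2/H)\log T)$ on $H$-strongly convex losses with subgradients bounded by $L$ over a compact convex subset of $\mathbb R^n$. We strengthen this guarantee from the whole sequence to every interval of rounds. The earlier algorithms known to us either maintain $T^{\Omega(1)}$ experts or give up the $O(\log T)$ rate on intervals. We remove this trade-off.

Given $L$, $H$ and a fixed $\varepsilon>0$, our first algorithm uses one subgradient and $O_\varepsilon(\log t)$ gradient descent experts in round $t$. On every interval $I$ starting at round $s$, its regret is at most
$$(1+\varepsilon)\frac{L^2}{H}\Big(\log s+\frac12\log|I|\Big)+O_\varepsilon\Big(\frac{L^2}{H}\Big).$$
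The resulting constant $3/2$ for the worst interval cannot be lowered uniformly over feasible sets. Our second algorithm is a quasi-Newton method for a known horizon $T$. It needs only a known curvature $\beta$ along the subgradient, so it also covers exp-concave losses. It has regret $O((n/\beta)\log T)$ on every interval and uses $O(\log^3T)$ experts.

## 1 Introduction

This section recalls the theorem we improve, reviews earlier work and lists our results. Logarithms are natural unless a base is shown.

### 1.1 Motivation

Let $f_t$ be $H_t$-strongly convex in the $\ell_1$ or $\ell_2$ norm, with subgradients bounded by $L$, on a set of diameter $D$. Godwin [1, Theorem 4] bounds the regret of an Online Newton Step (ONS) algorithm with initialization parameter $\epsilon_0$ by
$$\frac{nL^2}{2H_{\min}}\log\Big(\frac1{\epsilon_0}\sum_{t=1}^TH_t+1\Big)+\frac{\epsilon_0D^2}{2}.\tag{1.1}$$
Online Gradient Descent achieves the dimension-free bound $\sum_tL^2/(2(H_1+\dots+H_t))$ [2, 3], which is essentially optimal in the worst case [4].

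These bounds compare the algorithm with one decision held from round 1 to round $T$. If the best decision changes midway, an algorithm can satisfy them and still have linear regret on the second half. It is therefore natural to ask for logarithmic regret on every interval. We ask for it at a cost per round within polylogarithmic factors of one gradient or Newton step.

### 1.2 Related Work

Hazan and Seshadhri [5] studied the worst regret over intervals under the name *adaptive regret*. They start a copy of a base algorithm, called an expert, in every round. This gives $O(\log T)$ adaptive regret with $T$ experts. Pruning to $O(\log T)$ experts weakens their bound to $O(\log^2T)$. Adamskiy et al. [6] optimized the weights given to the starting times. With their weights, the unpruned scheme has the same leading term as our Corollary 1, but its work in round $t$ is linear in $t$.

György, Linder and Lugosi [7] and Zhang et al. [8] interpolate between the two schemes, and need $T^{\Omega(1)}$ experts to reach $O(\log T)$. The trade-off of [8] is still the one used in recent work [9]. Gokcesu and Gokcesu [10] obtain nearly logarithmic regret per switch at subpolynomial cost. The table omits the constants of the loss class.

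| Algorithm | Strongly convex | Exp-concave | Experts |
|---|---|---|---|
| [5] | $\log T$ | $n\log T$ | $T$ |
| [5], pruned | $\log^2T$ | $n\log^2T$ | $\log T$ |
| [8], base $K$ | $\log T\log_KT$ | $n\log T\log_KT$ | $K\log_KT$ |
| Theorem 1 | $\log T$ | – | $\log T$ |
| Theorem 2 | $n\log T$ | $n\log T$ | $\log^3T$ |

We borrow several ideas. Passing weight along a diagram of starting times comes from coding for piecewise stationary sources [11, 12, 7]. Restarting gradient descent at an average of earlier iterates is the Epoch-GD device of Hazan and Kale [13]. Surrogate losses centered at the played point come from MetaGrad and Maler [14, 15]. Our aggregation step is a substitution rule in the sense of Vovk [16]. The merging test of Section 4 is modeled on smooth histograms [17]. The lower bound adapts Merhav's argument [18].

### 1.3 Contributions and Outline

A pruned scheme covers an interval by about $\log T$ successive experts, and each one learns the comparator from scratch at a cost of order $\log T$. We initialize each expert from points the algorithm has already played inside the interval. A reserved fraction of the curvature pays for this initialization, whatever the comparator is.

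- Section 2 gives the definitions and assumptions.
- Section 3 treats strongly convex losses with known $L$ and known curvature bounds. The algorithm has $O((L^2/H)\log T)$ regret on every interval with $O(\log T)$ experts. On $[1,T]$ it also retains the bound of [3], up to an additive $3L^2/(2H)$.
- Section 4 gives a quasi-Newton algorithm for a known horizon. It achieves the order $n\log T$ of (1.1) on every interval, assuming only rank-one curvature. Its experts are merged by a determinant test.
- Section 5 shows that the constant $3/2$ is optimal as $HD/L\to0$.
- Section 6 concludes, and Appendix A proves two standard lemmas.

## 2 Online Convex Optimization on Intervals

In round $t$ an algorithm plays $x_t\in\mathcal X$, pays $f_t(x_t)$ and observes a subgradient $y_t$ of $f_t$ at $x_t$. Our algorithms are deterministic, and their bounds hold for every loss sequence. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_Q^2=x^\top Qx$. The corresponding projections onto $\mathcal X$ are $\Pi_{\mathcal X}$ and $\Pi^Q_{\mathcal X}$.

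**Definition 1 (Interval Regret).** *For an interval of rounds $I=[s,s']$, let*
$$R_I=\sum_{t\in I}f_t(x_t)-\min_{u\in\mathcal X}\sum_{t\in I}f_t(u).$$

**Assumption 1.** *The following hold throughout.*

(a) *The set $\mathcal X\subset\mathbb R^n$ is compact and convex, with diameter $D>0$.*

(b) *At any $x\in\mathcal X$, the oracle for the convex function $f_t$ returns a subgradient $y$ with $\|y\|\le L$. The bound $L$ is known.*

**Assumption 2 (Strong Convexity).** *There are known numbers $H_t\ge H>0$ and some $p\in\{1,2\}$ such that, for all $x,u\in\mathcal X$ and the subgradient $y$ returned at $x$,*
$$f_t(u)\ge f_t(x)+y^\top(u-x)+\tfrac{H_t}{2}\|u-x\|_p^2.\tag{2.1}$$

This is the loss class of [1, Theorem 4]. Since $\|\cdot\|_1\ge\|\cdot\|_2$, we may take $p=2$. Adding (2.1) to the same inequality with $x$ and $u$ exchanged shows that $HD\le2L$.

**Assumption 3 (Curvature Along the Subgradient).** *There is a known $\beta\in(0,2/(LD)]$ such that, for all $u\in\mathcal X$,*
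$$f_t(u)\ge f_t(x_t)+y_t^\top(u-x_t)+\tfrac\beta2\big(y_t^\top(u-x_t)\big)^2.\tag{2.2}$$

Assumption 2 implies Assumption 3 with $\beta=H/L^2$. So does $\alpha$-exp-concavity, with $\beta=\frac12\min\{\alpha,1/(4LD)\}$; see [2, Lemma 3] and [1, Lemma 3].

## 3 A New Algorithm for Strongly Convex Functions

This section works under Assumption 2. We describe the algorithm, analyze it and then choose its parameters.

### 3.1 Gradient Descent Experts with Warm Starts

Fix an integer $K\ge2$ and a number $\theta\in(0,1/3]$. Put
$$h=(1-\theta)H,\qquad \eta=\frac{h}{(1+\theta)L^2},\qquad \pi_s=\frac1{3(s+2)\log^2(s+2)}.$$
Comparison with an integral gives $\sum_{s\ge1}\pi_s\le1/(3\log2)<1/2$. Define the surrogate loss
$$\ell_t(x)=y_t^\top(x-x_t)+\tfrac h2\|x-x_t\|^2.$$
By (2.1),
$$f_t(x_t)-f_t(u)\le-\ell_t(u)-\tfrac{\theta H}{2}\|x_t-u\|^2.\tag{3.1}$$
The last term is the reserve that pays for the warm starts.

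Predictions are combined by the following routine, in which
$$\phi(r)=e^{-(1+\theta)r^2/2}\,\frac{\sinh r}{r},\qquad\phi(0)=1.$$

**Algorithm 1** Aggregation

**Require:** points $z_i\in\mathcal X$ and a probability vector $(p_i)$.

1. Set $x=\sum_ip_iz_i$.
2. Compute $r_i=\eta L\|z_i-x\|$ and $G(x)=\sum_ip_i\phi(r_i)(z_i-x)$.
3. If $\eta L\|G(x)\|\le\frac\theta4\sum_ip_ir_i^2$, return $x$. Otherwise set $x\leftarrow x+G(x)$ and go to step 2.

An expert stores a weight $w$, a point $z\in\mathcal X$ and a number $N\ge0$. One expert is permanent. Every other expert has a label $(k,b)$, where $k\ge0$ is its level and $b$ is a multiple of $K^k$.

The *successor* of $(k,b)$ is $(k+1,b^+)$, where $b^+$ is the least multiple of $K^{k+1}$ with $b^+\ge b+K^{k+1}$. Expert $(k,b)$ is live in rounds $b+1,\dots,b^+$, which is fewer than $2K^{k+1}$ rounds. Its *window* is $W(k,b)=\{b-K^k+1,\dots,b\}$ for $k\ge1$, and is empty for $k=0$. Thus the window of a successor lies within the lifetime of each of its predecessors.

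**Algorithm 2** Warm-Started Experts for Strongly Convex Functions

**Require:** $x_1\in\mathcal X$. The permanent expert begins with $(w,z,N)=(1/2,x_1,0)$.

For $t=1,2,\dots$:

1. Create expert $(0,t-1)$ with $(w,z,N)=(\pi_t,x_1,0)$.
2. Let $a=H_t$ for the permanent expert and $a=h$ for the others. For each expert put $\gamma=N/(N+a)$.
3. If $t\ge2$, compute $x_t$ by Algorithm 1 with $p_i\propto w_i\gamma_i$. Play $x_t$ and observe $y_t$.
4. Update every live expert, in this order:
$$w\leftarrow we^{-\eta\gamma\ell_t(z)},\qquad z\leftarrow\Pi_{\mathcal X}\Big(z-\frac{y_t+a(z-x_t)}{N+a}\Big),\qquad N\leftarrow N+a.$$
5. For each $k\ge1$ such that some live experts have successor $(k,t)$, replace them by $(k,t)$. Give it the sum of their weights, and set
$$z=K^{-k}\sum_{i\in W(k,t)}x_i,\qquad N=\theta HK^k.$$

Step 3 is well defined because the permanent expert has $w\gamma>0$ for $t\ge2$.

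### 3.2 Analysis

We state two lemmas and the main theorem, and then prove them. The first lemma shows that aggregation is fast and creates no weight.

**Lemma 1.** *Algorithm 1 stops after at most $64/\theta^2$ updates and returns a point of $\mathcal X$. Step 4 of Algorithm 2 does not increase the total weight.*

The second shows that each expert costs a constant, apart from a charge on its window.

**Lemma 2.** *Let $z_t,\gamma_t$ be the values used by expert $(k,b)$ in round $t$. For all $b<b'\le b^+$ and $u\in\mathcal X$,*
$$\sum_{t=b+1}^{b'}\big[\gamma_t\ell_t(z_t)-\ell_t(u)\big]\le\frac{\theta H}{2}\sum_{t\in W(k,b)}\|x_t-u\|^2+\frac{L^2}{2h}\log\frac{2K}{\theta}.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 has the following properties.*

(a) *For every interval $I=[s,s']$,*
$$R_I\le\frac{L^2}{(1-\theta)H}\Big[(1+\theta)\log\frac1{\pi_s}+\frac12\big(1+\log_K|I|\big)\log\frac{2K}{\theta}\Big].\tag{3.2}$$

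(b) *For every $T$,*
$$R_{[1,T]}\le\sum_{t=1}^T\frac{\|y_t\|^2}{2(H_1+\dots+H_t)}+\frac{3L^2}{2H}.$$

(c) *In round $t$ at most $E_t=1+2K(1+\log_Kt)$ experts are live. The round uses one subgradient, at most $E_t$ Euclidean projections, $O(nE_t/\theta^2)$ other real operations and $O(nE_t)$ stored numbers.*

**Proof (Lemma 1).** Since $1\le\sinh(r)/r\le\cosh r\le e^{r^2/2}$, we have $e^{-r^2}\le\phi(r)\le1$. Hence
$$0\le1-\phi(r)\le\min\{1,r^2\}\le r.\tag{3.3}$$
Each update is a convex combination of $x$ and the $z_i$, so it stays in $\mathcal X$.

Rescale all points by $\eta L$. Then $r_i=\|z_i-x\|\le\eta LD\le2$. The stopping test becomes $\|G(x)\|\le\theta v(x)/4$, where $v(x)=\sum_ip_ir_i^2$. Let $\bar x=\sum_ip_iz_i$ and $v_0=v(\bar x)$, so that $v(x)=v_0+\|x-\bar x\|^2$. If $v_0=0$, the routine stops at once.

Otherwise put $\psi(r)=\int_0^r\rho\,\phi(\rho)\,d\rho$ and $\Psi(x)=\sum_ip_i\psi(r_i)$. Then $G=-\nabla\Psi$ and $0\le\Psi\le v/2$. Each eigenvalue of the Hessian of $\psi(\|\cdot\|)$ is either $\phi(r)$ or $\psi''(r)$, and
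$$\psi''(r)\le e^{-(1+\theta)r^2/2}\cosh r\le1.$$
Thus $\nabla^2\Psi\preceq I_n$, and each update lowers $\Psi$ by at least $\|G\|^2/2\ge\theta^2v_0^2/32$.

We claim that the total decrease is at most $2v_0^2$. If $v_0\ge1/4$, this follows from $\Psi(\bar x)\le v_0/2$. Suppose $v_0<1/4$. By (3.3),
$$\|x+G(x)-\bar x\|=\Big\|\sum_ip_i(1-\phi(r_i))(z_i-x)\Big\|\le v_0+\|x-\bar x\|^2.\tag{3.4}$$
By induction, every iterate lies within $2v_0$ of $\bar x$. At distance $\rho\le1$ from $\bar x$, (3.4) also shows that the outward radial derivative of $\Psi$ is at least $\rho-v_0-\rho^2\ge-v_0$. Hence $\Psi\ge\Psi(\bar x)-2v_0^2$ at every iterate. This proves the claim and the bound on the number of updates.

For the weights, let $d_i$ be the rescaled vector $z_i-x_t$, and let $g=-y_t/L$, so that $\|g\|\le1$. Then
$$-\eta\ell_t(z_i)=g^\top d_i-(1+\theta)r_i^2/2.$$
Convexity of the exponential on $[-r_i,r_i]$ gives $e^{g^\top d_i}\le\cosh r_i+\frac{\sinh r_i}{r_i}\,g^\top d_i$. Therefore
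$$\sum_ip_ie^{-\eta\ell_t(z_i)}\le\sum_ip_ie^{-\theta r_i^2/2}+\|G(x_t)\|\le1-\tfrac\theta4v(x_t)+\|G(x_t)\|\le1.$$
The middle step uses $\theta r_i^2/2\le1$ and $e^{-\rho}\le1-\rho/2$ on $[0,1]$.

Finally, $e^{\gamma\rho}-1\le\gamma(e^\rho-1)$ for $\gamma\in[0,1]$ and all real $\rho$. So the total weight changes by at most
$$\sum_iw_i\gamma_i\big(e^{-\eta\ell_t(z_i)}-1\big)\le0.$$
In round 1 all $\gamma_i$ vanish and no weight changes. □

**Proof (Lemma 2).** The quadratic $q(x)=y_t^\top(x-x_t)+\frac a2\|x-x_t\|^2$ satisfies $\|\nabla q(z)\|^2=\|y_t\|^2+2aq(z)$. Lemma 4 of Appendix A, with $Q=NI_n$, therefore gives
$$\gamma q(z)-q(u)\le\frac N2\|u-z\|^2-\frac{N+a}{2}\|u-z^+\|^2+\frac{\|y_t\|^2}{2(N+a)},\tag{3.5}$$
where $z^+$ is the updated point. Take $a=h$, so that $q=\ell_t$, and sum over the rounds. If the expert starts from $z_0$ and $N_0$, the sum is at most
$$\frac{N_0}{2}\|u-z_0\|^2+\frac{L^2}{2h}\sum_{j=1}^{2K^{k+1}}\frac{h}{N_0+jh}.$$

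For $k=0$ we have $N_0=0$, and the sum over $j$ is at most $1+\log(2K)\le\log(2K/\theta)$.

For $k\ge1$, Jensen's inequality bounds the first term by $\frac{\theta H}{2}\sum_{t\in W(k,b)}\|x_t-u\|^2$. The sum over $j$ is at most
$$\log\Big(1+\frac{2K^{k+1}h}{N_0}\Big)=\log\Big(1+\frac{2K(1-\theta)}{\theta}\Big)\le\log\frac{2K}{\theta}.\qquad\square$$

**Proof (Theorem 1).** (a) Let $b_0=s-1$, and let $(k+1,b_{k+1})$ be the successor of $(k,b_k)$. The lifetimes of the experts $(k,b_k)$ with $b_k<s'$ cut $I$ into consecutive pieces. Write $z_t,\gamma_t$ for the values of the one that is live in round $t$. These experts carry the weight $\pi_s$, so Lemma 1 and Lemma 5 of Appendix A give
$$-\sum_{t\in I}\gamma_t\ell_t(z_t)\le\frac1\eta\log\frac1{\pi_s}.\tag{3.6}$$

For each of these experts with $k\ge1$, we have $W(k,b_k)\subseteq(b_{k-1},b_k]\subseteq I$. Their windows are therefore disjoint subsets of $I$. Also $K^k\le|I|$, so there are at most $1+\log_K|I|$ pieces. Apply Lemma 2 to each piece and add (3.6):
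$$-\sum_{t\in I}\ell_t(u)\le\frac{\theta H}{2}\sum_{t\in I}\|x_t-u\|^2+\frac1\eta\log\frac1{\pi_s}+\big(1+\log_K|I|\big)\frac{L^2}{2h}\log\frac{2K}{\theta}.$$
The reserve in (3.1) cancels the first term on the right, which proves (3.2).

(b) For the permanent expert use (3.5) with $a=H_t$. In this case $f_t(x_t)-f_t(u)\le-q(u)$, $q(z)\ge\ell_t(z)$ and $N+a=H_1+\dots+H_t$. The distance terms telescope from $N=0$. Lemma 5 bounds $-\sum_t\gamma_t\ell_t(z_t)$ by $\eta^{-1}\log2\le(2\log2)L^2/H$, and $2\log2<3/2$.

(c) Experts of level $k$ begin at multiples of $K^k$ and live for fewer than $2K^{k+1}$ rounds. At most $2K$ of them are live at once, and only levels $k\le\log_Kt$ occur. The window averages need one running sum for each level with $K^k\le t$, and a single common sum for all higher levels. Lemma 1 bounds the cost of step 3. □

### 3.3 Choice of Parameters

With $K=2$ and $\theta=1/3$, the algorithm keeps at most $5+4\log_2t$ experts, and
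$$R_I\le\frac{2L^2}{H}\Big(\log\frac1{\pi_s}+\log_2|I|+1\Big).$$
A larger base improves the leading constant.

**Corollary 1.** *Let Assumptions 1 and 2 hold and fix $\varepsilon\in(0,1]$. With $\theta=\varepsilon/4$ and $K=\lceil(2/\theta)^{1/\theta}\rceil$, Algorithm 2 keeps $O_\varepsilon(\log(t+1))$ experts in round $t$. For every interval $I=[s,s']$,*
$$R_I\le(1+\varepsilon)\frac{L^2}{H}\Big(\log s+\frac12\log|I|\Big)+C_\varepsilon\frac{L^2}{H},$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof (Corollary 1).** We have $\log(2K/\theta)\le(1+\theta)\log K$ and $(1+\theta)/(1-\theta)\le1+2\varepsilon/3$. Substitute these into (3.2). The term in $\log\log(s+2)$ is at most $(\varepsilon/3)\log s$ plus a constant depending on $\varepsilon$. □

In particular, all intervals in $[1,T]$ have regret at most $\frac32(1+\varepsilon)\frac{L^2}{H}\log T+C_\varepsilon\frac{L^2}{H}$. The constant in the number of experts is exponential in $\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$.

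## 4 A New Quasi-Newton Algorithm

This section uses Assumption 3 in place of Assumption 2, and the horizon $T\ge2$ is known. Curvature now accumulates at different speeds in different directions, so a long window may miss directions seen just before it. We therefore merge experts only when the discarded rounds contribute little to a log-determinant.

### 4.1 ONS Experts with a Determinant Test

Fix an integer $K\ge2$ and a point $x_0\in\mathcal X$. Put $m=\lceil\log_KT\rceil$ and $\kappa=\beta/2$, so that $\kappa LD\le1$. In this section $\eta=\kappa/2$ and
$$\ell_t(x)=y_t^\top(x-x_t)+\tfrac\kappa2\big(y_t^\top(x-x_t)\big)^2.$$
By (2.2),
$$f_t(x_t)-f_t(u)\le-\ell_t(u)-\tfrac\kappa2\big(y_t^\top(u-x_t)\big)^2.\tag{4.1}$$

*Time $\tau$* means the moment after $\tau$ rounds. For $0\le a\le\tau$ define
$$M(a,\tau)=I_n+L^{-2}\sum_{a<i\le\tau}y_iy_i^\top,\qquad\Lambda(a,\tau)=\log\det M(a,\tau).$$
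The function $\Lambda$ is nonincreasing in $a$, and $0\le\Lambda(a,\tau)\le n\log(1+\tau-a)$.

Experts sit at the nodes of a forest. A node is a pair $(k,c)$, where $0\le k\le m$ and $c\ge0$ is a multiple of $K^k$. Its *range* is the set of integers in $[a,c]$, where $a=\max\{0,c-K^k+1\}$. For $k<m$, its parent is the node of level $k+1$ whose range contains its own. Nodes of level 0 are leaves, and "descendant" always means proper descendant.

A node is *ready* at time $\tau$ if
$$c\le\tau\qquad\text{and}\qquad\Lambda(a,\tau)-\Lambda(c,\tau)\le n.\tag{4.2}$$
To *start* it at time $\tau$, form the quadratic
$$F(x)=\frac{\kappa}{2m}\Big[L^2\|x-x_0\|^2+\sum_{c<i\le\tau}\big(y_i^\top(x-x_i)\big)^2\Big].\tag{4.3}$$
Then create an expert with $z=\arg\min_{\mathcal X}F$ and $Q=\nabla^2F=\frac{\kappa L^2}{m}M(c,\tau)$.

**Algorithm 3** Warm-Started ONS Experts

For $t=1,\dots,T$, with $\tau=t-1$:

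1. Start the leaf $(0,\tau)$ with weight $1/T$.
2. For $k=1,\dots,m$ in order, start every node of level $k$ that is ready and has live descendants. Give it the sum of their weights, and delete them.
3. Play $x_t=\sum_iw_iz_i/\sum_iw_i$ and observe $y_t$.
4. Update every live expert, in this order:
$$w\leftarrow we^{-\eta\ell_t(z)},\qquad Q\leftarrow Q+\kappa y_ty_t^\top,\qquad z\leftarrow\Pi_{\mathcal X}^Q\big(z-Q^{-1}\nabla\ell_t(z)\big).$$

### 4.2 Analysis

The test (4.2) controls both the number of experts and the regret. We again give the statements first.

**Lemma 3.** *After step 2, at most $E=1+Km(1+\log(1+T))$ experts are live. Each round can be implemented with $O(E)$ projections in matrix norms, $O(n^2E)$ other real operations and $O(n^2E)$ stored numbers.*

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 3 satisfies, for every interval $I\subseteq[1,T]$,*
$$R_I\le\frac4\beta\Big[\log T+\frac12+n\log(1+|I|)+n(m+1)(1+\log m)\Big].\tag{4.4}$$
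*If $T\ge16$ and $K=\lceil\log T\rceil$, then $R_I\le(28n/\beta)\log T$ and $E=O(\log^3T)$.*

Under Assumption 2, the last regret bound is $28(nL^2/H)\log T$ on every interval.

**Proof (Lemma 3).** Call a node *pending* if it has a live descendant. After step 2, no pending node is ready.

Fix a level $k\ge1$. At most one pending node of this level has $c>\tau$, because its range must contain $\tau$. Across the range of any other pending node, $\Lambda(\cdot,\tau)$ drops by more than $n$. These ranges are disjoint, and the total drop is at most $n\log(1+T)$. So the level has at most $1+\log(1+T)$ pending nodes.

Every live expert below level $m$ is one of at most $K$ children of a pending node. At level $m$ only $(m,0)$ can be live, since $\tau<K^m$. This gives the bound $E$.

A node is pending without interruption from time $a$ until it or an ancestor is started. It is never pending again, because all its leaves have been created by then. While it is pending, maintain $M(a,\tau)$ with its inverse and determinant. From time $c$ onward do the same for $M(c,\tau)$, and also maintain $\sum_{c<i\le\tau}y_iy_i^\top x_i$.

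Each of these updates costs $O(n^2)$ by the rank-one inverse and determinant formulas. The stored quantities suffice to test (4.2), and to start the node with $O(n^2)$ operations and one projection. Updating a live expert has the same cost. □

**Proof (Theorem 2).** Let $\rho_i=-\eta\,y_t^\top(z_i-x_t)$. Then $|\rho_i|\le1/2$ and $\sum_iw_i\rho_i=0$. Since
$$e^{-\eta\ell_t(z_i)}=e^{\rho_i-\rho_i^2}\le1+\rho_i,$$
step 4 does not increase the total weight.

Fix $I=[s,s']$ and $u\in\mathcal X$, and put $b=s-1$. The weight of the leaf $(0,b)$ passes through ancestors of increasing level, and each is started when it receives that weight. This cuts $I$ into at most $m+1$ pieces, of which at most $m$ belong to nodes other than the leaf. Let $z_t$ be the point of the expert holding the weight in round $t$. By Lemma 5,
$$-\sum_{t\in I}\ell_t(z_t)\le\frac2\kappa\log T.\tag{4.5}$$

Consider a piece $(\tau',\tau'']$, held by a node with range $[a,c]$ that was started at time $\tau'$. Then $a\le b\le c\le\tau'$. The gradient $\nabla\ell_t(z_t)$ is $y_t$ times a scalar in $[0,2]$. With $Q^+=Q+\kappa y_ty_t^\top$, it follows that
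$$\tfrac12\|\nabla\ell_t(z_t)\|_{(Q^+)^{-1}}^2\le2y_t^\top(Q^+)^{-1}y_t=\frac2\kappa\Big(1-\frac{\det Q}{\det Q^+}\Big)\le\frac2\kappa\log\frac{\det Q^+}{\det Q}.$$

Let $Q'$ and $Q''$ be the expert's matrices at times $\tau'$ and $\tau''$. Its initial point $z$ minimizes the nonnegative quadratic $F$ over $\mathcal X$, so $\frac12\|u-z\|_{Q'}^2\le F(u)$. Summing Lemma 4 over the piece gives
$$\sum_{\tau'<t\le\tau''}\big[\ell_t(z_t)-\ell_t(u)\big]\le F(u)+\frac2\kappa\log\frac{\det Q''}{\det Q'}.\tag{4.6}$$

We have $Q'=\frac{\kappa L^2}{m}M(c,\tau')$ and $Q''\preceq\kappa L^2M(b,\tau'')$. The node was ready at time $\tau'$ (a leaf always is), so
$$\Lambda(c,\tau')\ge\Lambda(a,\tau')-n\ge\Lambda(b,\tau')-n.$$
Therefore
$$\log\frac{\det Q''}{\det Q'}\le\Lambda(b,\tau'')-\Lambda(b,\tau')+n(1+\log m).$$
The differences telescope over the pieces. The log-determinant ratios thus sum to at most
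$$n\log(1+|I|)+n(m+1)(1+\log m).\tag{4.7}$$

The window $(c,\tau']$ in (4.3) is empty for the leaf and is contained in $I$ for the other nodes. Hence the terms $F(u)$ sum to at most
$$\frac{(m+1)\kappa L^2D^2}{2m}+\frac\kappa2\sum_{t\in I}\big(y_t^\top(u-x_t)\big)^2.$$
The first term is at most $1/\kappa$, and the reserve in (4.1) cancels the second. Combining this with (4.5)–(4.7) proves (4.4).

Finally, let $T\ge16$ and $K=\lceil\log T\rceil$. Then $3\le K\le\sqrt T$ and $m\le K$, so
$$(m+1)(1+\log m)\le\Big(\frac{\log T}{\log K}+2\Big)\,2\log K\le4\log T.$$
The bracket in (4.4) is then at most $7n\log T$, and Lemma 3 gives $E=O(\log^3T)$. □

## 5 A Matching Lower Bound

This section shows that the constant $3/2$ from Corollary 1 cannot be improved uniformly over feasible sets. As in Merhav's coding bound [18], locating a change costs $\log T$, and estimating the new parameter costs a further $\frac12\log T$.

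**Theorem 3.** *Let $\mathcal X$ be compact and convex with diameter $0<D<L/(2H)$. Consider any algorithm, which may be randomized, may know $T$ and may observe each whole loss function after playing. There is a fixed loss sequence satisfying Assumptions 1 and 2, with $H_t=H$ and $p=2$, on which*
$$\mathbb E\max_{I\subseteq[1,T]}R_I\ge\Big(\frac32-o(1)\Big)\Big(\frac{L^2}{H}-2LD\Big)\log T.$$
*The term $o(1)$ tends to zero as $T\to\infty$ and does not depend on the algorithm.*

**Proof (Theorem 3).** Place the origin at the midpoint of a diameter of $\mathcal X$, and let $\omega$ be its unit direction. Put $r=D/2$ and $\sigma=L/H-D>D$. Every $x\in\mathcal X$ has $|\omega^\top x|\le r$ and $\|x\|\le D$. Hence the losses
$$f_t(x)=\tfrac H2\|x-\xi_t\omega\|^2,\qquad\xi_t\in\{-\sigma,\sigma\},$$
satisfy both assumptions.

Fix an integer $J\ge2$, let $T$ be large, and put $B=\lceil\log^2T\rceil$. Set $\tau_0=0$ and $\tau_J=T$. Draw the following independently and uniformly:

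- for $1\le j<J$, a multiple $\tau_j$ of $B$ in $[(j-\frac12)T/J,\ jT/J]$;
- for $1\le j\le J$, a multiple $\nu_j$ of $\sigma\log T/\sqrt T$ in $[r/2,r]$.

Call this list $\Theta$. Given $\Theta$, let the $\xi_t$ be independent, with mean $\mu_t=(-1)^j\nu_j$ on the segment $I_j=(\tau_{j-1},\tau_j]$. Each segment has length at least $T/(2J)$. The list $\Theta$ is uniform on a set whose cardinality has logarithm $(3J/2-1-o(1))\log T$.

We first show that $\Theta$ can be recovered from $\xi=(\xi_1,\dots,\xi_T)$. Cut the rounds into consecutive blocks of length $B$. By Hoeffding's inequality, the sum over a complete block has the sign of its mean, except with probability $\exp(-Br^2/(8\sigma^2))$. These signs determine the $\tau_j$. The average over $I_j$, rounded to the grid, then determines $\nu_j$, except with probability $2\exp(-\log^2T/(16J))$.

By a union bound, recovery fails with probability $o(1)$. Fano's inequality now bounds the mutual information:
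$$\mathcal I(\Theta;\xi)\ge(3J/2-1-o(1))\log T.\tag{5.1}$$

Condition on the algorithm's internal randomness. Predicting $\xi_t$ by the law on $\{\pm\sigma\}$ with mean $\omega^\top x_t$ defines a distribution $\widehat P$ on sequences that does not depend on $\Theta$. If $P_\Theta$ is the law of $\xi$ given $\Theta$, then $\mathcal I(\Theta;\xi)\le\mathbb E\,\mathrm{KL}(P_\Theta\|\widehat P)$.

The divergence between two laws on $\{\pm\sigma\}$ has second derivative $1/(\sigma^2-\mu^2)$ in the mean $\mu$ of the first law. The chain rule and Taylor's theorem therefore give
$$\mathcal I(\Theta;\xi)\le\sum_{t=1}^T\frac{\mathbb E(\omega^\top x_t-\mu_t)^2}{2(\sigma^2-r^2)}.$$
Also $\mathbb E[f_t(x_t)-f_t(\mu_t\omega)]=\frac H2\,\mathbb E\|x_t-\mu_t\omega\|^2$. The point $\mu_t\omega$ lies in $\mathcal X$ and is constant on each segment, so
$$J\,\mathbb E\max_IR_I\ge\sum_{j=1}^J\mathbb E R_{I_j}\ge H(\sigma^2-r^2)\,\mathcal I(\Theta;\xi).$$

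Use (5.1) and $H(\sigma^2-r^2)\ge L^2/H-2LD$, and average over the internal randomness. Some fixed sequence $\xi$ attains at least the resulting average. This gives the theorem with $3/2-1/J$ in place of $3/2$, and $J$ is arbitrary. □

## 6 Conclusions

For the loss class of Godwin's theorem, logarithmic regret holds on every interval with one subgradient per round and logarithmically many gradient descent experts. The leading term can be brought arbitrarily close to $\frac32(L^2/H)\log T$, which is optimal as $HD/L\to0$. Under rank-one curvature alone, $O(\log^3T)$ ONS experts give regret $O((n/\beta)\log T)$ on every interval.

### 6.1 Further Work

Both algorithms need the bound $L$, which Godwin's algorithm does not, and Algorithm 3 also needs $T$. We do not know whether $O(\log T)$ experts suffice under Assumption 3. We have also not determined the exact constant for a fixed positive value of $HD/L$.

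## Appendix A: Technical Lemmas

Both lemmas are standard. The first is the one-step inequality behind [1, 2], and the second is the usual exponential weights argument.

**Lemma 4.** *Let $q$ be a quadratic with Hessian $A\succeq0$. Let $Q\succeq0$ satisfy $Q^+=Q+A\succ0$, and put $z^+=\Pi_{\mathcal X}^{Q^+}\big(z-(Q^+)^{-1}\nabla q(z)\big)$. Then for all $u\in\mathcal X$,*
$$q(z)-q(u)\le\tfrac12\|u-z\|_Q^2-\tfrac12\|u-z^+\|_{Q^+}^2+\tfrac12\|\nabla q(z)\|^2_{(Q^+)^{-1}}.$$

**Proof (Lemma 4).** Let $\tilde z=z-(Q^+)^{-1}\nabla q(z)$. Completing the square gives
$$\tfrac12\|u-z\|_Q^2+q(u)=\tfrac12\|u-\tilde z\|_{Q^+}^2+q(z)-\tfrac12\|\nabla q(z)\|^2_{(Q^+)^{-1}}.$$
Projecting $\tilde z$ onto $\mathcal X$ in the $Q^+$ norm does not increase its distance to $u$ in that norm. □

**Lemma 5.** *Suppose the nonnegative weights of a set of experts change in only three ways:*

- *New weight is introduced, at most 1 in total.*
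- *Some experts are replaced by one expert holding the sum of their weights.*
- *In round $t$ the weight of each expert $i$ is multiplied by $e^{-\eta c_{t,i}}$, and this does not increase the total.*

*Let weight $\pi$ be introduced just before round $s$. Let $i(t)$ be the expert that holds it in round $t$, following replacements. Then for every $s'\ge s$,*
$$-\sum_{t=s}^{s'}c_{t,i(t)}\le\frac1\eta\log\frac1\pi.$$

**Proof (Lemma 5).** The total weight never exceeds 1. After the update of round $s'$, expert $i(s')$ has weight at least $\pi\exp\big(-\eta\sum_{t=s}^{s'}c_{t,i(t)}\big)$. Taking logarithms gives the claim. □
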